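# Minimax Regret of Distributed Online Control for Unknown LTI Systems with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m\ge2$ agents that control identical linear time-invariant (LTI) systems under adversarial disturbances and communicate over a graph of diameter $\Delta$. Each agent is evaluated on the sum of all the local convex costs. For unknown dynamics, Chang and Shahrampour proved an individual regret bound of order $T^{2/3}\mathrm{poly}(\log T)$ over $T$ rounds. We show that the minimax regret in their model is $\Theta(m\sqrt{\Delta T})$ on every connected graph, whether or not the dynamics is known. The algorithm is deterministic and needs no controllability assumption. It relies on all agents receiving the same disturbance. We then remove this reliance: if the adversary chooses an arbitrary distribution for each round and the agents receive independent draws from it, a polynomial-time algorithm still gives every agent regret $\widetilde O(m\sqrt{\Delta T})$ with high probability.

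## I. Introduction

In online control, inputs must be chosen before the costs and disturbances are known, and performance is measured by regret against the best linear policy in hindsight. For a single known system with convex costs, the regret is of order $\sqrt T$ [2], [5]. For an unknown system, the standard method excites the plant, estimates it, and commits to the estimate. This gives regret of order $T^{2/3}$ [3].

Chang and Shahrampour [1] studied a network of identical systems driven by one adversarial disturbance sequence, where each agent observes only its own part of the cost. Let $1-\beta$ be the spectral gap of the network. Their individual regret bounds for known and unknown dynamics are, respectively,
$$O\Big(\frac{\sqrt T\log T}{(1-\beta)^2}\Big)\qquad\text{and}\qquad \widetilde O\Big(T^{2/3}+\frac{\sqrt T}{(1-\beta)^2}\Big),$$
with the dependence on $m$ suppressed.

We show that the exponent $2/3$ can be lowered to $1/2$ as soon as there are two agents. The difference of two trajectories obeys the system equation with the adversary's contribution removed. If the disturbances coincide, this identifies the system exactly. If each agent also has private noise, identification requires two agents to behave differently for a long time, while both must keep their regret small. Resolving this conflict is our main technical task. Our contributions are the following.

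1. In the model of [1] with unknown dynamics, we obtain regret $O(m\sqrt{\Delta T})$ with no logarithmic factor (Theorem 3). The guarantee is deterministic, holds against adaptive adversaries, and does not use the controllability assumption of [1]. With gossip communication only, the bound is $O(m\sqrt{T\log m}\,(1-\beta)^{-1/4})$.

2. We prove a matching lower bound on every connected graph, valid even for known dynamics (Theorem 2). Thus, not knowing the system changes the minimax regret by at most a constant factor.

3. We obtain regret $\widetilde O(m\sqrt{\Delta T})$ when the disturbances are independent draws from unknown, adversarially changing distributions (Theorem 4). This covers an adversarial signal plus private noise of constant size. The costs need not be smooth or strongly convex, and the noise need not excite the system.

## II. Related Literature

**Online Control with Known Dynamics:** Disturbance feedback controllers were introduced to online control in [2]. Kumar, Dean and Kleinberg [5] removed the logarithmic factors from the centralized bound. Our geometrically weighted parameterization follows their use of weighted norms.

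**Online Control with Unknown Dynamics:** For one system, regret $\widetilde O(\sqrt T)$ is known for strongly convex costs with adversarial disturbances [6], and for convex costs with i.i.d. Gaussian disturbances [7]. The case of convex costs with adversarial disturbances was posed as a question in [8]. We attain this rate with two or more systems and make no claim about a single one.

**Distributed Online Control:** Besides [1], a bound of order $T^{2/3}\log T$ is known for unknown systems with quadratic costs and Gaussian noise [20]. Chang [4] recently obtained $\widetilde O(m^{3/2}\sqrt T/((1-\beta)\gamma^3))$ for known dynamics and diagonalizably stable comparators, and left unknown dynamics for future work. That paper targets the stability margin $\gamma$, which we do not optimize.

**Distributed Online Optimization:** Wan et al. [9] obtained the network factor $\sqrt{\log m}\,(1-\beta)^{-1/4}$ for problems without dynamics, using accelerated gossip in blocks, and proved a nearly matching lower bound. We use their blocking idea, Chebyshev and spanning-tree averaging as in [10], and the repeated-loss construction for delayed feedback [9], [11]. Theorems 1 and 2 adapt these techniques to control.

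**System Identification and Optimism:** Cancelling an adversarial baseline by differencing or centering is familiar from two-point bandit feedback [12] and semiparametric bandits [13]. Algorithm 3 uses the moment estimator of [3] and the confidence sets and determinant argument of [15]. From Cassel, Cohen and Koren [7], who build on [14], we take the idea of hedging over gradient learners with different linear bonuses. Their bonuses are fixed within an epoch because the noise distribution is fixed and known. Ours are built online by a recursion resembling square-root filtering [16], and exploration comes from changing one agent's prior over the learners.

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm; Frobenius norm |
| $\Pi_{\mathcal X}$ | Euclidean projection onto $\mathcal X$ |
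| $X^\dagger$ | Pseudoinverse of $X$ |
| $e_l$ | The $l$-th standard basis vector |

Constants in $O(\cdot)$ depend only on the problem constants $d_1,d_2,\kappa,\gamma,W,G_c$, and on $q$ when Assumption 4 is used. The agents know these constants. The notation $\widetilde O(\cdot)$ also hides a fixed power of $\log(mT/\delta)$, where $\delta$ is the failure probability. For vectors, $a=b+O(\epsilon)$ means $\|a-b\|=O(\epsilon)$. Throughout, $m,T\ge2$.

### B. Dynamical System and Cost Model

Agent $i\in[m]$ has state $x_{i,t}\in\mathbb R^{d_1}$ and input $u_{i,t}\in\mathbb R^{d_2}$, with
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0.$$
All signals are zero for $t\le0$. In round $t$, the agent applies $u_{i,t}$, observes its local cost function $c_{i,t}$ and the state $x_{i,t+1}$, and exchanges one message with each neighbor. The network cost is $c_t=\sum_i c_{i,t}$. We consider two disturbance models.

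- **Common disturbances**, as in [1]: $w_{i,t}=w_t$ for all $i$. Costs and disturbances may be chosen adaptively.
- **Sampled disturbances:** the adversary fixes the costs and distributions $\mathcal D_1,\dots,\mathcal D_T$ in advance. Then $w_{i,t}\sim\mathcal D_t$ independently over $i$ and $t$. The distributions are never revealed.

Point masses recover common disturbances with an oblivious adversary.

**Benchmark and Individual Regret:** Let $(x^*_{j,t},u^*_{j,t})$ be the trajectory of the policy $u=-K^*x$ under the realized disturbances of agent $j$. With $\mathcal K$ as in Definition 1,
$$\mathrm{Regret}^j_T=\sum_{t=1}^T c_t(x_{j,t},u_{j,t})-\min_{K^*\in\mathcal K}\sum_{t=1}^T c_t(x^*_{j,t},u^*_{j,t}).$$
For common disturbances, this is the individual regret of [1].

**Network Structure:** The graph is undirected and connected, with diameter $\Delta$. Gossip uses a symmetric doubly stochastic matrix $P$ supported on the graph and its diagonal. Its second largest singular value is $\beta<1$.

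### C. Strong Stability and Strong Controllability

**Definition 1** ([17]). Let $\kappa\ge1$ and $0<\gamma\le1$. A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A-BK=QLQ^{-1}$, where $\|L\|\le1-\gamma$ and $\|Q\|,\|Q^{-1}\|\le\kappa$. The set of these matrices is $\mathcal K$.

**Definition 2** ([17]). A pair $(F,B)$ is $(q,\kappa)$-strongly controllable if $C_q=[B,FB,\dots,F^{q-1}B]$ has full row rank and $\|(C_qC_q^\top)^{-1}\|\le\kappa$.

### D. Disturbance Feedback Controller

Fix $K\in\mathcal K$ and write
$$u=-Kx+v,\qquad z=(x,v),\qquad F=A-BK,\qquad G=[F\ \ B].$$
The dynamics becomes $x_{i,t+1}=Gz_{i,t}+w_{i,t}$. Put $\ell_{i,t}(z)=c_{i,t}(x,v-Kx)$ and $\ell_t=\frac1m\sum_i\ell_{i,t}$. Set
$$\theta=1-\gamma/2,\qquad \rho=1-\gamma/4,\qquad H=\lceil(2/\gamma)\log T\rceil,$$
so that $\theta^H\le1/T$.

**Definition 3.** A model $\hat G=[\hat F\ \ \hat B]$ is *admissible* if $\|\hat B\|\le2\kappa$ and
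$$\|(\hat F+\hat B(K-K^*))^k\|\le6\kappa^4\theta^k\qquad\text{for all }K^*\in\mathcal K,\ k\ge0.$$

For a sequence $a$ in $\mathbb R^{d_1}$, let $\phi_t(a)=(a_{t-1},\rho a_{t-2},\dots,\rho^{H-1}a_{t-H})$. A disturbance feedback controller (DFC) applies $v_t=M\phi_t(a)$, with $M$ in
$$\mathcal M=\{M\in\mathbb R^{d_2\times Hd_1}:\|M\|_F\le C_{\mathcal M}\},\qquad C_{\mathcal M}=24\kappa^5\sqrt{d_2/\gamma}.$$
Its surrogate state and input under the model $\hat G$ are
$$(L_Ma)_t=\Big(\sum_{l=1}^H\hat F^{l-1}\big(a_{t-l}+\hat BM\phi_{t-l}(a)\big),\ \ M\phi_t(a)\Big).$$

### E. Distributed Tracking of Gradient Sums

Suppose that agent $i$ receives a vector $g_{i,t}$ of norm at most $\Gamma$ in round $t$, and let $\bar g_t=\frac1m\sum_i g_{i,t}$. A *$\tau$-tracker* is a protocol that gives each agent, at the start of round $t$, a vector $S_{i,t}$ with
$$\Big\|S_{i,t}-\sum_{s<t}\bar g_s\Big\|\le\tau\Gamma.$$
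Lemma 6 provides two trackers:
$$\tau=2\Delta\ \ \text{(spanning tree)},\qquad \tau=O\Big(\frac{\log m}{\sqrt{1-\beta}}\Big)\ \ \text{(one gossip step per round)}.\tag{1}$$

## IV. Distributed Online Control with Known System Parameters

We begin with known dynamics and common disturbances. This case sets the target rate and supplies a subroutine for Section V.

> **Algorithm 1: DFC with tracked gradient sums**
>
> **Require:** an admissible model $\hat G$, a $\tau$-tracker, and $\eta=1/\sqrt{\tau T}$. In round $t$, agent $i$ does the following.
>
> 1. Set $M_{i,t}=\Pi_{\mathcal M}(-\eta S_{i,t})$ and apply $v_{i,t}=M_{i,t}\phi_t(\hat w_i)$.
> 2. Compute $\hat w_{i,t}=x_{i,t+1}-\hat Gz_{i,t}$.
> 3. Give the tracker a subgradient $g_{i,t}$ of $f_{i,t}(M)=\ell_{i,t}((L_M\hat w_i)_t)$ at $M_{i,t}$.

The assumptions are those of [1].

**Assumption 1.** $\|A\|,\|B\|\le\kappa$ and $\|w_{i,t}\|\le W$.

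**Assumption 2.** Each $c_{i,t}$ is convex. For every $D\ge1$, its subgradients on $\{\|x\|,\|u\|\le D\}$ have norm at most $G_cD$.

**Assumption 3.** The agents share a known $K\in\mathcal K$.

**Theorem 1.** *Under Assumptions 1–3 and common disturbances, Algorithm 1 with $\hat G=G$ satisfies $\mathrm{Regret}^j_T=O(m\sqrt{\tau T})$ for every $j$.*

**Theorem 2.** *Consider the known scalar system $A=0$, $B=1$, $w_t=1$, with $\kappa=W=1$, $\gamma=3/4$ and $G_c=27$. For every connected graph, every $T\ge\max\{\Delta,64\}$ and every possibly randomized algorithm, there are an agent $j$ and a fixed cost sequence satisfying Assumption 2 such that*
$$\mathbb E\,\mathrm{Regret}^j_T\ge \frac{m\sqrt{\Delta T}}{50}.$$

The tree tracker is therefore optimal for the worst agent on every graph. A path with lazy random-walk weights has $\Delta=\Theta((1-\beta)^{-1/2})$, so the exponent $1/4$ given by the gossip tracker is optimal too.

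## V. Distributed Online Control with Unknown System Parameters

### A. Common Disturbances

The agents apply the same impulses with different amplitudes. Each then compares its trajectory with that of one neighbor.

> **Algorithm 2: Identification by differences**
>
> 1. For $t\le T_0=d_2(d_1+1)$, agent $i$ applies $v_{i,t}=(i/m)e_l$ if $t=(l-1)(d_1+1)+1$ for some $l\in[d_2]$, and $v_{i,t}=0$ otherwise. It sends $(z_{i,t},x_{i,t+1})$ to its neighbors.
> 2. Agent $i$ picks a neighbor $j$. It forms $\Psi$ with columns $z_{i,t}-z_{j,t}$ and $Y$ with columns $x_{i,t+1}-x_{j,t+1}$, for $t\le T_0$. It sets $\hat G=Y\Psi^\dagger$.
> 3. It computes $\hat w_{i,t}$ for the past rounds and continues with Algorithm 1, taking $g_{i,t}=0$ for $t\le T_0$.

**Theorem 3.** *Under Assumptions 1–3 and common disturbances, with $(A,B)$ unknown, Algorithm 2 satisfies $\mathrm{Regret}^j_T=O(m\sqrt{\tau T})$ for every $j$. The two trackers in (1) give, respectively,*
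$$\mathrm{Regret}^j_T=O\big(m\sqrt{\Delta T}\big)\qquad\text{and}\qquad \mathrm{Regret}^j_T=O\Big(\frac{m\sqrt{T\log m}}{(1-\beta)^{1/4}}\Big).$$

Theorems 2 and 3 determine the minimax dependence on $m$, $\Delta$ and $T$. Controllability is unnecessary because no input affects the state outside the reachable subspace. That part of the state can be treated as an additional disturbance.

### B. Sampled Disturbances

Differences between agents are now noisy. Probing for $T_0$ rounds and then committing would give a bound of order $T_0+T/\sqrt{T_0}$, which is at best $T^{2/3}$. We therefore explore and control at the same time.

Label two adjacent agents 1 and 2. Agent 1 runs several optimistic learners and averages them with exponential weights. Agent 2 averages the same learners, with the prior weight of one of them doubled. Both averages have small regret against the learners, and the difference between them supplies the exploration.

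Let $\tau=3\Delta+4H$, $n=Hd_1d_2+1$ and $\mu(M)=(\mathrm{vec}\,M,1)\in\mathbb R^n$. Let $\chi_1,\dots,\chi_{2n}$ list the vectors $\pm e_1,\dots,\pm e_n$. The parameters $\alpha,\Gamma,\Lambda,T_{\min}$ have size $\widetilde O(1)$ and are fixed in the proof. Set $\eta=1/(\Gamma\sqrt{\tau T})$. If $T<\max\{\tau,T_{\min}\}$, all agents simply apply $v=0$.

> **Algorithm 3: Exploration with a perturbed prior**
>
> **Warm-up.** Let $T_0=\lceil\sqrt T\rceil$. For $T_0+q$ rounds, agent 1 draws $v_{1,t}$ uniformly from $\{\pm1\}^{d_2}$ and the others apply $v=0$. Set
> $$N_k=\frac1{T_0}\sum_{t\le T_0}x_{1,t+k+1}v_{1,t}^\top,\qquad G_0=\big[\,[N_1,\dots,N_q][N_0,\dots,N_{q-1}]^\dagger\ \ \ N_0\,\big].$$
> The remaining rounds form epochs, each consisting of a rest period and an active period.
>
> 1. **Rest.** For $\tau$ rounds, all agents use $M_{i,t}=0$, so $v_{i,t}=0$. With $\psi_s=z_{2,s}-z_{1,s}$ and sums over all earlier active rounds, agent 1 computes
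> $$V=\sqrt T I+\sum_s\psi_s\psi_s^\top,\qquad \hat G=\Big(\sqrt T G_0+\sum_s(x_{2,s+1}-x_{1,s+1})\psi_s^\top\Big)V^{-1}.$$
> It broadcasts $\hat G$ and draws $k^\circ$ uniformly from $[2n]$. Throughout the epoch, $L_M$ and $\hat w_{i,s}=x_{i,s+1}-\hat Gz_{i,s}$ use this model, including for past $s$.
>
> 2. **Act.** From here on, sums over $s$ range over the active rounds of the current epoch. In active round $t$, set
> $$M^k_t=\Pi_{\mathcal M}\Big(-\eta\sum_{s\le t-\tau}\nabla h^k_s(M^k_s)\Big),\qquad p_{t,k}\propto\exp\Big(-\eta\sum_{s\le t-\tau}h^k_s(M^k_s)\Big),$$
> $$\bar M_t=\sum_kp_{t,k}M^k_t,\qquad \widetilde M^k_t=\frac{\bar M_t+p_{t,k}M^k_t}{1+p_{t,k}}.$$
> Agent $i$ applies $v_{i,t}=M_{i,t}\phi_t(\hat w_i)$, where $M_{2,t}=\widetilde M^{k^\circ}_t$ and $M_{i,t}=\bar M_t$ for $i\ne2$.
>
> 3. **Form the losses.** Define the affine map $U_t$, and its matrix $X_t$, by stacking $2H$ blocks:
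> $$U_t(M)=X_t\mu(M)=\Big(V^{-1/2}(L_M\hat w_1-L_{\bar M_t}\hat w_1)_{t-l}\Big)_{l=1}^{2H}.$$
> Starting from $R=I$ in each epoch, set
> $$R_t=R_{t-1}+R_{t-1}^{-\top}X_t^\top X_t,\qquad b_t(M)=\sqrt T(R_t-R_{t-1})\mu(M),$$
> $$f_t(M)=\ell_t((L_M\hat w_1)_t),\qquad h^k_t(M)=f_t(M)-\alpha\langle\chi_k,b_t(M)\rangle.$$
>
> 4. **Stop.** The epoch ends $\tau$ rounds after the first round $t$ at which $\sum_{s\le t}\|U_s(\widetilde M^k_s)\|^2\ge\Lambda$ for some $k$.

**Remark 1.** Communication uses a breadth-first tree rooted at agent 1. The root sends down the $2n$ points $(L_{M^k_t}\hat w_1)_t$. The values and subgradients of the local costs at these points are summed on the way up, with subgradients chosen by a fixed rule. The new parameters are then sent down. These three passes are pipelined and take at most $3\Delta\le\tau$ rounds. Each message contains $O(\log T)$ real numbers. The work per round and per link is polynomial in $d_1$, $d_2$, $q$ and $H$.

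For the warm-up, we use the remaining assumption of [1].

**Assumption 4.** The pair $(F,B)$ is $(q,\kappa)$-strongly controllable.

**Theorem 4.** *Let $\delta\in(0,1)$. Under Assumptions 1–4 and sampled disturbances, with $(A,B)$ unknown, Algorithm 3 satisfies, with probability at least $1-\delta$,*
$$\max_{j\in[m]}\mathrm{Regret}^j_T=\widetilde O\big(m\sqrt{\Delta T}\big)=\widetilde O\Big(\frac{m\sqrt T}{(1-\beta)^{1/4}}\Big).$$

The instance in Theorem 2 satisfies Assumption 4 with $K=0$ and $q=1$, so this rate is optimal up to logarithmic factors. The proof has three parts. **(i) Relative model error:** the error in evaluating a policy $M$ is controlled by $\|U_t(M)\|$, which vanishes at the policy of agent 1. **(ii) Optimism:** for every comparator, one of the $2n$ affine bonuses covers its accumulated evaluation error. **(iii) Exploration:** with probability $1/(2n)$, agent 2 favors the learner that ends the epoch. In that case $\det V$ doubles, so there are few epochs.

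## Conclusion

With at least two agents, unknown dynamics does not change the $\sqrt T$ rate of distributed online control. We obtained the optimal dependence on the horizon and the network for common disturbances, and the same dependence up to logarithms for sampled disturbances. We did not optimize the dependence on the dimensions or the stability margin. Natural next questions are whether Theorem 4 extends to adaptive adversaries and whether it can be achieved without a coordinating agent.

## References

[1] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online control for LTI systems with adversarial disturbances," arXiv:2310.03206, 2023.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," ICML, 2019.

[3] E. Hazan, S. Kakade, and K. Singh, "The nonstochastic control problem," ALT, 2020.

[4] T.-J. Chang, "A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems," arXiv:2608.02375, 2026.

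[5] R. Kumar, S. Dean, and R. Kleinberg, "Online convex optimization with unbounded memory," NeurIPS, 2023.

[6] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," NeurIPS, 2020.

[7] A. Cassel, A. Cohen, and T. Koren, "Rate-optimal online convex optimization in adaptive linear control," NeurIPS, 2022.

[8] A. Cassel, A. Cohen, and T. Koren, "Efficient online linear control with stochastic convex costs and unknown dynamics," COLT, 2022.

[9] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[11] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," IEEE Transactions on Information Theory, 2002.

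[12] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," COLT, 2010.

[13] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," ICML, 2018.

[14] V. Dani, T. Hayes, and S. Kakade, "Stochastic linear optimization under bandit feedback," COLT, 2008.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[16] G. Bierman, *Factorization Methods for Discrete Sequential Estimation*, Academic Press, 1977.

[17] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," ICML, 2018.

[18] S. Shalev-Shwartz, "Online learning and online convex optimization," Foundations and Trends in Machine Learning, 2012.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

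[20] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online LQR control for unknown LTI systems," IEEE Transactions on Automatic Control, 2024.

## VI. Supplementary

By Assumption 2, each $\ell_{i,t}$ is $O(1)$-Lipschitz on any ball of radius $O(1)$ about the origin. By strong stability, comparator trajectories are $O(1)$, as is every trajectory with inputs $v_t=O(1)$. We use these facts without further comment.

### A. Approximation Based on DFC

The first lemma collects the approximation properties of [2] in our parameterization.

**Lemma 5.** *Every model with $\|\hat G-G\|\le\gamma/(6\kappa^3)$ is admissible. For an admissible model, the following hold.*

*(a) $(L_Ma)_t$ is linear in $a$, affine in $M$, and involves only $a_{t-2H},\dots,a_{t-1}$. Suppose these vectors have norm at most $b$. Then $\|\phi_t(a)\|\le2b/\sqrt\gamma$, the map $M\mapsto(L_Ma)_t$ is $O(b)$-Lipschitz, and its values on $\mathcal M$ are $O(b)$.*

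*In (b) and (c), suppose that $x_{s+1}=\hat Gz_s+a_s$ and $z_s,a_s=O(1)$ for all $s<t$.*

*(b) If $v_s=M_s\phi_s(a)$ for $t-H\le s\le t$, then for every $M$,*
$$z_t=(L_Ma)_t+O\Big(\frac1T+\sum_{l=0}^H\theta^l\|M_{t-l}-M\|_F\Big).$$

*(c) For each $K^*\in\mathcal K$ there is $M_*\in\mathcal M$, depending only on $K^*$ and the model, such that if $v_s=(K-K^*)x_s$ for all $s$, then $z_t=(L_{M_*}a)_t+O(1/T)$.*

*Proof.* Let $\hat F_*=\hat F+\hat B(K-K^*)$, and write $A-BK^*=QLQ^{-1}$ as in Definition 1. Then
$$\|Q^{-1}\hat F_*Q\|\le1-\gamma+3\kappa^3\|\hat G-G\|,$$
which proves the first claim.

Admissibility with $K^*=K$ gives $\|\hat F^k\|=O(\theta^k)$. Part (a) follows by summing geometric series, using $\sum_k\rho^{2k}\le4/\gamma$.

For (b), compare the definition of $L_M$ with
$$x_t=\hat F^Hx_{t-H}+\sum_{l=1}^H\hat F^{l-1}(a_{t-l}+\hat Bv_{t-l}).\tag{2}$$

For (c), let $M_*$ have blocks $\rho^{-k}(K-K^*)\hat F_*^k$ for $0\le k<H$. Since $\theta\le\rho^2$,
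$$\|M_*\|_F^2\le d_2(12\kappa^5)^2\sum_k\rho^{2k}\le C_{\mathcal M}^2.$$
Unrolling $x_{s+1}=\hat F_*x_s+a_s$ for $H$ steps gives $v_s=M_*\phi_s(a)+O(1/T)$. Substitute this into (2). ∎

### B. Bounds for Distributed Online Learning and the Individual Regret (Known System)

We first construct the trackers and then prove Theorems 1 and 2.

**Lemma 6.** *Trackers with the parameters in (1) exist. Moreover, $\Delta=O(\log m/\sqrt{1-\beta})$.*

*Proof.* In a breadth-first tree, an agent at depth $d$ sends its parent the subtree sum of the round-$s$ vectors in round $s+\Delta-d$. The root then broadcasts the average. All agents know $\bar g_s$ by the start of round $s+2\Delta$, which gives $\tau=2\Delta$.

For gossip, let $b=\lceil\log_2(4\sqrt m)/\sqrt{1-\beta}\rceil$ and $Q(x)=\mathsf T_b(x/\beta)/\mathsf T_b(1/\beta)$, where $\mathsf T_b$ is the Chebyshev polynomial. If $\beta=0$, take $Q(x)=x^b$. We have $Q(1)=1$ and
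$$\mathsf T_b(1/\beta)\ge\tfrac12(1+\sqrt{1-\beta})^b\ge2\sqrt m.$$
Hence $\|Q(P)-J\|\le1/(2\sqrt m)$, where $J=\mathbf 1\mathbf 1^\top/m$.

Divide time into blocks of $b$ rounds. Let row $i$ of $Y_k$ be the sum of agent $i$'s vectors in block $k$. Set $X_0=X_1=0$. During block $k+1$, the agents output the rows of $X_k$. For $k\ge1$, they also use the $b$ gossip steps of that block to compute $X_{k+1}=Q(P)(X_k+Y_k)$.

The row average of $X_k$ is the sum of $\bar g_s$ over the first $k-1$ blocks, so it omits fewer than $2b$ rounds. Also,
$$\|(I-J)X_{k+1}\|_F\le\frac{\|(I-J)X_k\|_F+\sqrt m\,b\Gamma}{2\sqrt m}.$$
By induction, $\|(I-J)X_k\|_F\le b\Gamma$. Thus $\tau=3b$ is valid.

Finally, $\|Q(P)^2-J\|\le1/(4m)$, so every entry of $Q(P)^2$ is positive. This forces $\Delta\le2b$. ∎

We use two standard regret bounds [18], [19], each over at most $T$ rounds.

- **(O1)** If $\|g_t\|_F\le\Gamma$ and $M_t=\Pi_{\mathcal M}(-\eta\sum_{s<t}g_s)$, then $\sum_t\langle g_t,M_t-M\rangle\le C_{\mathcal M}^2/(2\eta)+\eta\Gamma^2T$ for all $M\in\mathcal M$.
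- **(O2)** For losses in $[-\Gamma,\Gamma]$ and $\eta\Gamma\le1$, exponential weights with prior $\pi$ has regret at most $\eta^{-1}\log(1/\pi_k)+\eta\Gamma^2T$ against expert $k$.

*Proof of Theorem 1.* We use only admissibility and the following property: the residual $\hat w_t=x_{t+1}-\hat Gz_t$ is one and the same $O(1)$ sequence for all agents and all comparators. Here it equals $w_t$.

By Lemma 5(a), all inputs are $O(1)$, and the $f_{i,t}$ have subgradients bounded on $\mathcal M$ by some $\Gamma=O(1)$. Let $M_t=\Pi_{\mathcal M}(-\eta\sum_{s<t}\bar g_s)$. Projection is nonexpansive, so
$$\|M_{i,t-l}-M_t\|_F\le\eta\Gamma(\tau+l).$$
Lemma 5(b) then gives $z_{j,t}=(L_{M_t}\hat w)_t+O(1/T+\eta\tau)$. Lemma 5(c) gives $z^*_t=(L_{M_*}\hat w)_t+O(1/T)$ for the best comparator. By convexity,
$$f_{i,t}(M_t)-f_{i,t}(M_*)\le\langle g_{i,t},M_t-M_*\rangle+2\Gamma\|M_t-M_{i,t}\|_F.$$
Averaging over $i$, summing over $t$ and applying (O1) yields
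$$\frac1m\mathrm{Regret}^j_T\le\sum_t\langle\bar g_t,M_t-M_*\rangle+O(1+\eta\tau T)=O(\sqrt{\tau T}).$$
Every step holds for each realized sequence, so the adversary may be adaptive. ∎

*Proof of Theorem 2.* Let $b=\lceil\Delta/2\rceil$, and take two agents at distance $\Delta$. Every agent is at distance at least $b$ from one of them. So one of the two, say $j$, has at least $m/2$ agents at distance at least $b$. Call these agents *far*, and give all others zero cost.

Let $h(s)=\max_{0\le y\le1}(ys-y^2/8)$. This function is convex and nonnegative, and $|h'(s)|\le4|s|$. It satisfies $h(s)\ge s-1/8$, with equality for $s\ge1/4$.

Divide rounds $2,\dots,T-1$ into blocks of length $b$, the last possibly shorter. Let $\varepsilon_t$ be a uniform sign, constant on each block and independent across blocks, and let $\varepsilon_1=0$. Each far agent has the costs
$$c_{i,t}(x,u)=h(x-u+\varepsilon_tu)\quad(t<T),\qquad c_{i,T}(x,u)=h(x).$$
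They satisfy Assumption 2 with $G_c=27$, even for all $D>0$.

A block's sign cannot influence agent $j$'s input until the block has ended. Thus $\varepsilon_t$ is independent of $(x_{j,t},u_{j,t})$. By Jensen's inequality and $x_{j,t+1}-u_{j,t}=1$, the expected cost of agent $j$ per far agent is at least
$$\mathbb E\Big[\sum_{t<T}h(x_{j,t}-u_{j,t})+h(x_{j,T})\Big]\ge T-1-\frac T8.$$

The policies $u^\pm=\pm x/4$ belong to the benchmark class. For $t\ge2$ their states lie in $[3/4,4/3]$, so the argument of $h$ is at least $3/8$ and $u^+_t-u^-_t\ge3/8$. Their costs per far agent are
$$T-1-\frac{T-1}8+\sum_{t<T}\varepsilon_tu^\pm_t.$$
The squared block lengths sum to at least $b(T-2)/2\ge\Delta(T-2)/4$. Khintchine's inequality states that $\mathbb E|\sum_k\epsilon_ka_k|\ge\|a\|/\sqrt2$ for independent uniform signs $\epsilon_k$. The expected regret per far agent is therefore at least
$$\frac12\,\mathbb E\Big|\sum_{t<T}\varepsilon_t(u_t^+-u_t^-)\Big|-\frac18\ \ge\ \frac{3\sqrt{\Delta(T-2)}}{32\sqrt2}-\frac18\ \ge\ \frac{\sqrt{\Delta T}}{25}.$$
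Multiply by $m/2$ and fix a sign sequence that attains at least the average. ∎

### C. System Identification

For common disturbances, Algorithm 2 recovers the system on the reachable subspace $\mathcal R$. This is the smallest $F$-invariant subspace containing the range of $B$.

**Lemma 7.** *In Algorithm 2, every agent obtains $\hat G=[F\Pi_{\mathcal R}\ \ B]$. This model is admissible. The residual $x_{t+1}-\hat Gz_t$ is $O(1)$ and, for given disturbances, is the same for every input sequence.*

*Proof.* The disturbances cancel, so $Y=G\Psi$ and $\hat G=G\Psi\Psi^\dagger$. For the first claim, it suffices to show that the columns of $\Psi$ span $\mathcal R\times\mathbb R^{d_2}$.

Let $\mathcal R_l$ be the smallest $F$-invariant subspace containing $Be_1,\dots,Be_l$, and let $c=(i-j)/m\ne0$. Suppose that, before impulse $l$, the columns span $\mathcal R_{l-1}\times\mathrm{span}(e_1,\dots,e_{l-1})$ and the state difference is some $y\in\mathcal R_{l-1}$. The next $d_1+1$ columns are
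$$(y,ce_l)\qquad\text{and}\qquad(F^{k+1}y+cF^kBe_l,\ 0),\quad 0\le k<d_1.$$
Modulo the previous span, these are $(0,ce_l)$ and $(cF^kBe_l,0)$. By the Cayley–Hamilton theorem, the new span is $\mathcal R_l\times\mathrm{span}(e_1,\dots,e_l)$. The new state difference lies in $\mathcal R_l$, which completes the induction.

The matrix $\hat F_*=F\Pi_{\mathcal R}+B(K-K^*)$ has range in $\mathcal R$ and agrees with $A-BK^*$ on $\mathcal R$. Hence, for $k\ge1$,
$$\|\hat F_*^k\|=\|(A-BK^*)^{k-1}\hat F_*\|\le3\kappa^4(1-\gamma)^{k-1}\le6\kappa^4\theta^k.$$

Finally, $(I-\Pi_{\mathcal R})F^kB=0$ for all $k$, so
$$x_{t+1}-\hat Gz_t=w_t+F(I-\Pi_{\mathcal R})\sum_{k\ge1}F^{k-1}w_{t-k}.$$
This is $O(1)$ and does not involve the inputs. ∎

We turn to Algorithm 3. If $T<\max\{\tau,T_{\min}\}$, its regret is $O(mT)=\widetilde O(m\sqrt{\Delta T})$, so assume otherwise. Below we need finitely many quantities of size $\widetilde O(T^{-1/4})$ to be smaller than given constants. We choose $T_{\min}=\widetilde O(1)$ to ensure this and to ensure $T_0+q\le T$.

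Let $\mathcal F_t$ be generated by the disturbances before round $t$ together with all of the algorithm's random draws, which we regard as made in advance. Within an epoch, write $E=G-\hat G$. Given $r$, call an epoch *regular* if it and all earlier epochs satisfy $\|EV^{1/2}\|\le r$.

**Lemma 8.** *There are $r=\widetilde O(1)$ and $D=O(1)$ with the following properties.*

*(a) In a regular epoch, $\|E\|\le rT^{-1/4}$ and $\hat G$ is admissible. Up to the end of that epoch, $\|z_{i,s}\|\le D$ and $\|\hat w_{i,s}\|\le2W$.*

*(b) With probability at least $1-\delta/3$, all epochs are regular.*

*Proof.* (a) Put
$$\bar v=\max\{\sqrt{d_2},\,4WC_{\mathcal M}/\sqrt\gamma\},\qquad D=\bar v+\kappa^2(W+\kappa\bar v)/\gamma.$$
As long as all inputs $v$ have norm at most $\bar v$, we have $\|z_{i,s}\|\le D$. Since $V\succeq\sqrt TI$ and $T\ge T_{\min}$,
$$\|E\|\le rT^{-1/4}\le\min\{\gamma/(6\kappa^3),\,W/D\}.$$
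So the model is admissible, and $\hat w_{i,s}=w_{i,s}+Ez_{i,s}$ has norm at most $2W$. By Lemma 5(a), the next input has norm at most $\bar v$. Induction over the rounds proves (a).

(b) Condition on the disturbances. Then $\mathbb EN_k=F^kB$. By stability, changing one warm-up input changes $N_k$ by $O(1/T_0)$. McDiarmid's inequality, applied entrywise, shows that with probability at least $1-\delta/6$,
$$N_k=F^kB+\widetilde O(T^{-1/4})\qquad\text{for }0\le k\le q.$$
Let $C=[N_0,\dots,N_{q-1}]$ and $C'=[N_1,\dots,N_q]$. By Assumption 4, $C$ has full row rank and $\|C^\dagger\|\le2\sqrt\kappa$. Since $C'C^\dagger-F=(C'-FC)C^\dagger$, we get $G_0=G+\widetilde O(T^{-1/4})$.

The definition of $\hat G$ gives
$$-EV^{1/2}=\Big(\sqrt T(G_0-G)+\sum_s(w_{2,s}-w_{1,s})\psi_s^\top\Big)V^{-1/2}.\tag{3}$$
The first term on the right is $\widetilde O(1)$.

For the second, we use [15, Theorem 1]. Suppose that $\psi_s$ is $\mathcal F_s$-measurable, and that $\zeta_s$ is $\mathcal F_{s+1}$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_s$. Let $V_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top$. Then, with probability at least $1-\delta'$, for all $t$,
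$$\Big\|V_t^{-1/2}\sum_{s\le t}\zeta_s\psi_s\Big\|^2\le\sigma^2\log\frac{\det(V_t/\lambda)}{\delta'^2}.$$
Each coordinate of $w_{2,s}-w_{1,s}$ has conditional mean zero and is bounded by $2W$. Apply the inequality to each coordinate, with $\lambda=\sqrt T$, $\delta'=\delta/(6d_1)$, and $\psi_s$ replaced by zero in inactive rounds.

If all earlier epochs are regular, then $\|\psi_s\|\le2D$ by (a), so $\log\det(V/\sqrt T)=O(\log T)$. Hence (3) has norm at most a quantity $\widetilde O(1)$ that does not depend on $r$. Take $r$ to be this quantity and use induction over the epochs. ∎

### D. Bounds for Distributed Online Learning and the Individual Regret (Unknown System)

*Proof of Theorem 3.* Lemma 7 supplies the two properties used in the proof of Theorem 1. Subtract from each agent's trajectory its response to the probing impulses. By stability, the norms of this response sum to $O(1)$. The remaining trajectory has the same residuals and satisfies $v_{i,t}=M_{i,t}\phi_t(\hat w)$ for all $t$, with $M_{i,t}=0$ for $t\le T_0$.

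The proof of Theorem 1 therefore bounds the regret over the rounds $t>T_0$ by $O(m\sqrt{\tau T})$. The first $T_0=O(1)$ rounds add $O(m)$. ∎

The rest of this section proves Theorem 4. The next lemma bounds a sum of norms by the largest of $2n$ sums of linear functions, each of which can be computed online.

**Lemma 9.** *Let $X_1,\dots,X_S$ have $n$ columns, with $S\le T$ and $\|X_t\|_F\le1$. Let $R_0=I$ and $R_t=R_{t-1}+R_{t-1}^{-\top}X_t^\top X_t$. Put $\sigma_t=\|X_tR_{t-1}^{-1}\|_F$ and $b_t(\mu)=\sqrt T(R_t-R_{t-1})\mu$. Then, for all $\mu\in\mathbb R^n$,*
$$\|b_t(\mu)\|\le\sqrt T\sigma_t\|X_t\mu\|,\qquad \sigma_t\le\|X_t\|_F,\qquad \sum_t\sigma_t^2\le2n\log(1+T),\tag{4}$$
$$\sum_t\|X_t\mu\|\le\sqrt T\|\mu\|+\sqrt n\max_k\sum_t\langle\chi_k,b_t(\mu)\rangle.\tag{5}$$

*Proof.* Let $\Sigma_t=R_{t-1}^{-\top}X_t^\top$, so that $R_t=R_{t-1}+\Sigma_tX_t$. Expanding the product gives
$$R_t^\top R_t\succeq R_{t-1}^\top R_{t-1}+2X_t^\top X_t.\tag{6}$$
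Thus every $R_t$ is invertible, with $\|R_t^{-1}\|\le1$. This proves the first two bounds in (4), and also $\|R_S\|\le1+T$.

We can also write $R_t=(I+\Sigma_t\Sigma_t^\top)R_{t-1}$. Hence
$$\prod_t(1+\sigma_t^2)\le\det R_S\le(1+T)^n.$$
The third bound follows from $x\le2\log(1+x)$ on $[0,1]$.

By Cauchy–Schwarz, (6) and telescoping,
$$\sum_t\|X_t\mu\|\le\sqrt T\|R_S\mu\|\le\sqrt T\|\mu\|+\Big\|\sum_tb_t(\mu)\Big\|.$$
Finally, $\|y\|\le\sqrt n\max_k\langle\chi_k,y\rangle$ for every $y\in\mathbb R^n$. ∎

In a regular epoch, Lemma 5(a) and $V\succeq\sqrt TI$ give $\|X_t\|_F=\widetilde O(T^{-1/4})\le1$. So Lemma 9 applies, and
$$\sqrt T\|R_t-R_{t-1}\|\le\sqrt T\|X_t\|_F^2=\widetilde O(1).$$
Given $\alpha=\widetilde O(1)$, we can therefore fix $\Gamma=\widetilde O(1)$ that bounds both $\|\nabla h_t^k(M)\|_F$ and $|h_t^k(M)-f_t(0)|$ on $\mathcal M$.

In one round, each $M_t^k$ then moves by at most $\eta\Gamma$, and $p_t$ moves by $O(\eta\Gamma)$ in $\ell_1$ norm. The learners start at zero. Thus, throughout a regular epoch, including its rest period,
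$$\|M_{i,t+1}-M_{i,t}\|_F=O(T^{-1/2}).\tag{7}$$
The constant in (7) does not depend on $\alpha$, $\Gamma$ or $\Lambda$. Neither do the bounds in Lemmas 10 and 11.

The estimates $\hat w_i$ depend on the policy being played. To account for this, define
$$Z_{i,t}(M)=\big(L_M(w_i+EL_Mw_i)\big)_t,\qquad \Phi_{i,t}(M)=\ell_t(Z_{i,t}(M)),$$
where $E$ acts on each term of a sequence. These quantities are used only in the analysis. For a given model, $Z_{i,t}(M)$ involves only $w_{i,t-4H},\dots,w_{i,t-1}$. In a regular epoch, it is $O(1)$ and $O(1)$-Lipschitz on $\mathcal M$.

**Lemma 10.** *Let $t$ be an active round of a regular epoch. Let $K^*\in\mathcal K$, and let $M_*$ be given by Lemma 5(c) for the model of this epoch. For every $i$,*
$$z_{i,t}=Z_{i,t}(M_{i,t})+\widetilde O(T^{-1/2}),\qquad z^*_{i,t}=Z_{i,t}(M_*)+\widetilde O(T^{-1/2}).\tag{8}$$
*Moreover, there is $\alpha_0=O(r)$ such that, for all $M\in\mathcal M$,*
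$$|\Phi_{1,t}(M)-f_t(M)|\le\alpha_0\|U_t(M)\|+\widetilde O(T^{-1/2}).\tag{9}$$

*Proof.* Put $M=M_{i,t}$. The rounds $t-3H,\dots,t$ lie in the current epoch. By Lemma 5(b) and (7),
$$z_{i,s}=(L_M\hat w_i)_s+\widetilde O(T^{-1/2})\qquad\text{for }t-2H\le s\le t.\tag{10}$$
Since $\hat w_i=w_i+Ez_i=w_i+\widetilde O(T^{-1/4})$, it follows for the same $s$ that
$$z_{i,s}=(L_Mw_i)_s+\widetilde O(T^{-1/4}),\qquad \hat w_{i,s}=w_{i,s}+E(L_Mw_i)_s+\widetilde O(T^{-1/2}).\tag{11}$$
Substituting the second relation into (10) at $s=t$ proves the first part of (8).

The comparator satisfies the model equation with residual $w_i+Ez_i^*$. Lemma 5(c) gives the analogue of (10), and the same substitutions prove the second part of (8).

Now let $M\in\mathcal M$ be arbitrary. We have $Z_{1,t}(M)-(L_M\hat w_1)_t=(L_Ma)_t$, where $a=w_1+EL_Mw_1-\hat w_1$. For $t-2H\le s<t$, relation (11) for agent 1 gives
$$a_s=E(L_Mw_1-L_{\bar M_t}w_1)_s+\widetilde O(T^{-1/2})=E(L_M\hat w_1-L_{\bar M_t}\hat w_1)_s+\widetilde O(T^{-1/2}).$$
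As $\|EV^{1/2}\|\le r$, we get $\|a_s\|\le r\|U_t(M)\|+\widetilde O(T^{-1/2})$. Lemma 5(a) now gives (9). ∎

We fix $\alpha=\alpha_0\sqrt n$. The next lemma compares the disturbances of different agents. Define
$$\xi_t=\|V^{-1/2}(L_{M_{2,t}}w_1-L_{M_{1,t}}w_1)_t\|^2,\qquad \xi'_t=\|V^{-1/2}(L_{M_{2,t}}w_2-L_{M_{1,t}}w_1)_t\|^2.$$

**Lemma 11.** *With probability at least $1-\delta/3$, the following hold for the active period $I$ of every regular epoch, every $j\in[m]$ and every $M\in\mathcal M$:*
$$\sum_{t\in I}\big[\Phi_{j,t}(M_{j,t})-\Phi_{1,t}(M_{j,t})\big]\le\widetilde O(\sqrt T),\qquad \sum_{t\in I}\big[\Phi_{1,t}(M)-\Phi_{j,t}(M)\big]\le\widetilde O(\sqrt T),\tag{12}$$
$$\sum_{t\in I}\xi_t\le2\sum_{t\in I}\xi_t'+\widetilde O(1).\tag{13}$$

*Proof.* Suppose that $Y_t$ is $\mathcal F_t$-measurable, $|Y_t|\le b$, and $\mathbb E[Y_t\mid\mathcal F_{t-4H}]\le0$. Azuma's inequality on each residue class modulo $4H$ shows that, with probability at least $1-\delta'$,
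$$\sum_{t\le T}Y_t\le O\big(b\sqrt{HT\log(4H/\delta')}\big).\tag{14}$$

Fix an epoch number $e\le T$. The rest period, the learning delay and the stopping delay all have length $\tau\ge4H$. Therefore the event that $t$ is active in epoch $e$ and that this epoch is regular belongs to $\mathcal F_{t-4H}$. On this event, $\hat G$, $V$ and all $M_{i,t}$ are $\mathcal F_{t-4H}$-measurable. We multiply each summand by the indicator of this event.

Given $\mathcal F_{t-4H}$, the windows $(w_{i,t-4H},\dots,w_{i,t-1})$ are independent and identically distributed over $i$. Hence the summands in (12) have conditional mean zero, and they are $O(1)$. Apply (14). For the second sum, apply it at each point of a $1/T$-net of $\mathcal M$, and extend by Lipschitz continuity. The net can be chosen with log-cardinality $O(n\log T)$.

For (13), let
$$y=V^{-1/2}(L_{M_{2,t}}w_1)_t,\qquad y'=V^{-1/2}(L_{M_{2,t}}w_2)_t,\qquad y''=V^{-1/2}(L_{M_{1,t}}w_1)_t.$$
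Conditionally, $y$ and $y'$ have the same law, and $y'$ is independent of $y''$. Write $\mathrm{Var}$ for the trace of the conditional covariance. With all expectations conditional,
$$\mathbb E\|y-y''\|^2\le\|\mathbb Ey-\mathbb Ey''\|^2+2\,\mathrm{Var}\,y+2\,\mathrm{Var}\,y''\le2\,\mathbb E\|y'-y''\|^2.$$
Thus $\xi_t-2\xi'_t$ has nonpositive conditional mean. It is $O(T^{-1/2})$ because $V\succeq\sqrt TI$, so (14) gives (13).

A union bound over $e$, $j$ and the net completes the proof. ∎

**Lemma 12** (Regret in one epoch). *On the event of Lemma 11, the active period $I$ of every regular epoch satisfies, for all $j$ and all $K^*\in\mathcal K$,*
$$\sum_{t\in I}\big[\ell_t(z_{j,t})-\ell_t(z^*_{j,t})\big]\le\widetilde O(\sqrt{\tau T}).$$

*Proof.* All sums over $t$ range over $I$. By (8) and (12), it suffices to bound $\sum_t[\Phi_{1,t}(M_{j,t})-\Phi_{1,t}(M_*)]$.

Write $M_{j,t}=\sum_k\omega_{t,k}M^k_t$. For $j\ne2$, take $\omega_t=p_t$. For $j=2$, take
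$$\omega_{t,k}=\frac{(1+\mathbb 1\{k=k^\circ\})\,p_{t,k}}{1+p_{t,k^\circ}}.$$
In both cases $\omega_{t,k}\le2p_{t,k}$, and $\omega_t$ is the delayed exponential-weights distribution for a prior with entries at least $1/(2n+1)$. We bound three terms.

**Term I (optimism).** Let $k^*$ attain the maximum in (5) for $\mu=\mu(M_*)$. Since $\alpha=\alpha_0\sqrt n$,
$$\alpha_0\sum_t\|U_t(M_*)\|\le\alpha\sum_t\langle\chi_{k^*},b_t(M_*)\rangle+\widetilde O(\sqrt T).$$
Together with (9), this gives
$$\sum_t\big[h_t^{k^*}(M_*)-\Phi_{1,t}(M_*)\big]\le\widetilde O(\sqrt T).\tag{15}$$

**Term II (online learning).** Keep the realized losses and subgradients, but extend the sums defining $M_t^k$ and $\omega_t$ to all $s<t$. This changes $M_t^k$ in Frobenius norm and $\omega_t$ in $\ell_1$ norm by $O(\eta\Gamma\tau)$. Apply (O1) to learner $k^*$, using convexity of $h_t^{k^*}$. Apply (O2) to the losses $h_t^k(M_t^k)-f_t(0)$. We obtain
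$$\sum_t\Big[\sum_k\omega_{t,k}h_t^k(M_t^k)-h_t^{k^*}(M_*)\Big]\le O\Big(\frac{\log(2n+1)}\eta+\eta\Gamma^2\tau T\Big)=\widetilde O(\sqrt{\tau T}).\tag{16}$$

**Term III (bonuses of the played policies).** By (9), the convexity of $f_t$ and $\|U_t(\cdot)\|$, and (4),
$$\Phi_{1,t}(M_{j,t})-\sum_k\omega_{t,k}h_t^k(M_t^k)\le(\alpha_0+\alpha\sqrt T\sigma_t)\sum_k\omega_{t,k}\|U_t(M_t^k)\|+\widetilde O(T^{-1/2}).\tag{17}$$
The map $U_t$ is affine and vanishes at $\bar M_t$, so
$$\omega_{t,k}\|U_t(M_t^k)\|\le2p_{t,k}\|U_t(M_t^k)\|=2(1+p_{t,k})\|U_t(\widetilde M_t^k)\|\le4\|U_t(\widetilde M_t^k)\|.$$
Each $\|U_t(\widetilde M_t^k)\|$ is $O(1)$, so the stopping rule gives $\sum_t\|U_t(\widetilde M_t^k)\|^2\le\Lambda+O(\tau)$ for every $k$. By (4), $\sum_t(\alpha_0+\alpha\sqrt T\sigma_t)^2=\widetilde O(T)$. Cauchy–Schwarz, applied for each of the $2n$ values of $k$, bounds the sum of (17) over $t$ by $\widetilde O(\sqrt{\tau T})$.

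Adding this bound to (15) and (16) proves the lemma. ∎

**Lemma 13** (Number of epochs). *For a suitable $\Lambda=\widetilde O(1)$, with probability at least $1-\delta$, the events of Lemmas 8(b) and 11 hold and there are $\widetilde O(1)$ epochs.*

*Proof.* Define the *trigger* of an epoch as the index $k$ that first reaches the threshold $\Lambda$, with ties broken by the smallest index. Set the trigger to 1 if the threshold is never reached or the epoch does not occur. Call an epoch a *hit* if $k^\circ$ equals its trigger.

We first show that, on the events of Lemmas 8(b) and 11, every hit that is followed by another epoch doubles $\det V$. Let $I$ be its active period. For $t\in I$ and $t-2H\le s<t$, relation (7) and $\hat w_1=w_1+\widetilde O(T^{-1/4})$ show that the block of $U_t(M_{2,t})$ at time $s$ is
$$V^{-1/2}(L_{M_{2,s}}w_1-L_{M_{1,s}}w_1)_s+\widetilde O(T^{-1/2}).$$
The main term is zero when $s$ is a rest round. Each $s$ occurs for at most $2H$ values of $t$, so
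$$\Lambda\le\sum_{t\in I}\|U_t(M_{2,t})\|^2\le4H\sum_{s\in I}\xi_s+\widetilde O(1).$$
The first relation in (11) gives $\xi_s'\le2\psi_s^\top V^{-1}\psi_s+\widetilde O(1/T)$. Combining these bounds with (13),
$$\Lambda\le16H\sum_{s\in I}\psi_s^\top V^{-1}\psi_s+\Lambda_0,$$
where $\Lambda_0=\widetilde O(1)$ does not depend on $\Lambda$. Fix $\Lambda=16H+\Lambda_0$. Then
$$\det\Big(V+\sum_{s\in I}\psi_s\psi_s^\top\Big)\ge\Big(1+\sum_{s\in I}\psi_s^\top V^{-1}\psi_s\Big)\det V\ge2\det V.$$
All eigenvalues of $V$ lie between $\sqrt T$ and $\sqrt T+4D^2T$ in every epoch. The number of such hits is therefore at most a fixed integer $\nu=O(\log T)$.

Next we compute the probability of a hit. Condition on all disturbances, the warm-up inputs, and the indices $k^\circ$ of earlier epochs. Within the current epoch, $\hat G$ and $V$ are fixed. The learners and the stopping rule use only agent 1's trajectory and the costs, which were fixed in advance. The trigger is therefore determined, while the current $k^\circ$ is still uniform. It follows that the hit indicators are independent, each with mean $1/(2n)$.

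Consider the first $\nu+1$ consecutive groups of $\lceil2n\log(3(\nu+1)/\delta)\rceil$ epoch numbers. With probability at least $1-\delta/3$, every group contains a hit. If an epoch beyond these groups were started, there would be $\nu+1$ doublings, which is impossible on the events of Lemmas 8(b) and 11. A union bound over the three events completes the proof. ∎

*Proof of Theorem 4.* The parameters were fixed in the order $r,\alpha,\Gamma,\Lambda,T_{\min}$, and they depend only on the known constants and on $m,T,\delta$. Work on the event of Lemma 13, and fix any $j$ and $K^*\in\mathcal K$.

Consider the regret in the averaged costs $\ell_t$. The warm-up contributes $O(\sqrt T)$. Each rest period contributes $O(\tau)=O(\sqrt{\tau T})$, since $\tau\le T$. Each active period contributes $\widetilde O(\sqrt{\tau T})$ by Lemma 12. There are $\widetilde O(1)$ epochs, and $\tau=\widetilde O(\Delta)$. Multiplying by $m$ gives
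$$\max_j\mathrm{Regret}^j_T=\widetilde O(m\sqrt{\Delta T}).$$
The bound in terms of $\beta$ follows from the diameter estimate in Lemma 6. ∎
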